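# The bias–rate trade-off in time-invariant feedback control of Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a time-invariant controller of the Lagrange multipliers can solve strongly convex composite problems with affine constraints, when the closed loop must be globally exponentially stable at a rate $r$ independent of the nonsmooth term. Let $K$ be the Lipschitz gain of the loop and $p$ the number of proximal evaluations in its vector field. We prove that the worst-case error of the equilibrium, relative to the size of the multipliers, is at least of order $r/(pK)$. This holds for all continuously differentiable controllers of any finite order. For $p=1$ it also holds for all Lipschitz controllers whose overshoot is bounded uniformly over problems and dimensions, however large the bound. We construct a controller that attains this order for proximal parameter $\mu\le1/L_f$, rate $r<m_f/2$ and gain $K\ge17/\mu$, where $m_f$ and $L_f$ are the convexity and smoothness constants of the cost. For the same $\mu$, the static Prox-CMO algorithm of Cerone et al. has error at least of order $\sqrt{r/K}$.

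## 1 Introduction

Continuous-time optimization algorithms are useful in control because they come with stability guarantees. A particularly strong guarantee is global exponential stability at a rate fixed by a few constants of the problem. For strongly convex costs, it is available when the cost is smooth and the constraints are linear [2]. It is also available when the cost has a nonsmooth term and there are no further constraints [3].

When nonsmooth terms and equality constraints occur together, exact methods have weaker guarantees. The proportional-integral proximal gradient dynamics (PI-PGD) of [4] converges globally, but its exponential phase is established under a local stability assumption. For the primal-dual flow of the proximal augmented Lagrangian, [5] shows that a range condition on the constraints is needed for global exponential stability. That result concerns one flow and leaves open what other feedback laws can do.

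Cerone, Fosson, Pirrera, Re and Regruto [1] treat the multipliers of both the nonsmooth term and the constraints as inputs of a plant. They propose two control laws, static and dynamic Prox-CMO, with exponential rates that do not depend on the nonsmooth term. Their theorems concern the equilibrium of the closed loop. As Section 5.3 shows, this equilibrium is in general not the minimizer. We call the normalized error the *bias*, and we ask how small a better controller can make it.

The lower bounds known to us do not answer this question. The continuous-time bounds of [6] and the gain-margin bounds of [7, 8] assume exact equilibria and limit the rate in terms of a given condition number. Here the controller chooses its own equilibria, and hence its own condition number. Oracle bounds [9, 10] limit the error after a finite time, which does not by itself limit the rate when the overshoot is unrestricted. Bias has also been studied for sampled constraints [11] and traded against conditioning in federated optimization [12], where its causes are different.

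We prove three results about time-invariant closed loops with rate $r$, gain $K$ and bias $\beta$.

1. With one proximal evaluation, as in [1], every Lipschitz controller with uniformly bounded overshoot has $\beta\ge r/(50K)$. The bound does not depend on the overshoot.
2. With $p$ proximal evaluations, every smooth controller has $\beta\ge r/(60pK)$. Here the overshoot may depend on the problem.
3. If $\mu\le1/L_f$, $r<m_f/2$ and $K\ge17/\mu$, a smooth controller with uniformly bounded overshoot achieves $\beta\le70r/((p+1)K)$.

In this range the optimal bias is therefore $\Theta(r/(pK))$ for both classes, with absolute constants. Static Prox-CMO has $\beta\ge\frac14\sqrt{r/K}$. Its bias can be reduced quadratically, but no controller in these classes removes it.

#### Organization

Section 2 defines gain, rate and bias. Sections 3 and 4 prove the two lower bounds. Section 5 constructs the matching controller and compares it with Prox-CMO. Section 6 lists the cases left open.

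#### Notation

Norms are Euclidean, except on closed-loop state spaces. We write $\psi^*$ for the convex conjugate of $\psi$. The function $\iota\{\cdot\}$ is $0$ where the condition in braces holds and $+\infty$ elsewhere. A star marks a stationary point of the problem, and a bar marks an equilibrium of the closed loop.

## 2 Problem statement and background

Fix $0<m_f\le L_f$ and $\mu>0$. We consider

$$\min_{x\in\mathbb R^n}\ f(x)+g(x)\quad\text{s.t.}\quad h(x)\doteq Cx+b=0,\qquad C\in\mathbb R^{m\times n}.\tag{1}$$

**Assumption 1.** The function $f$ is $m_f$-strongly convex and $\nabla f$ is $L_f$-Lipschitz.

**Assumption 2.** The function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.

**Assumption 3.** The matrix $C$ has full row rank and is scaled so that $CC^\top\preceq I$. There is a *stationary point* $(x^\star,u^\star)$, with $u^\star=(\alpha^\star,\lambda^\star)$, that is,

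$$\nabla f(x^\star)+\alpha^\star+C^\top\lambda^\star=0,\qquad \alpha^\star\in\partial g(x^\star),\qquad h(x^\star)=0.$$

A problem is *regular* if it satisfies these assumptions and its stationary point, including the multipliers, is unique. Our lower bounds use only regular problems.

### 2.1 The proximal plant

The proximal operator is nonexpansive and is characterized by

$$z=\mathrm{prox}_{\mu g}(v)\iff (v-z)/\mu\in\partial g(z).\tag{2}$$

The Moreau envelope has gradient $\nabla M_{\mu g}(v)=(v-\mathrm{prox}_{\mu g}(v))/\mu$. The plant of [1] has inputs $\alpha,\lambda$ and reads

$$\begin{aligned}\dot x&=-\nabla f(x)-\nabla M_{\mu g}(x+\mu\alpha)-C^\top\lambda,\\ y_1&=x-\mathrm{prox}_{\mu g}(x+\mu\alpha),\qquad y_2=h(x).\end{aligned}\tag{3}$$

### 2.2 Gain, rate and bias

The function $g$ enters (3) through one proximal evaluation. We allow the controller to make further evaluations, and study closed loops of the form

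$$\dot\omega=F(\omega)\doteq\Phi(\omega,z^1,\dots,z^p),\qquad z^j=\mathrm{prox}_{\mu g}(v^j(\omega)).\tag{4}$$

The state $\omega$ lies in a finite-dimensional normed space and contains $x$ as a block.

**Definition 1 (Design and gain).** A *design with $p$ evaluations* assigns to each $(f,C,b)$ a state space, a norm and maps $\Phi,v^1,\dots,v^p$, none of which depends on $g$. It has *gain* $K$ if each $v^j$ is 1-Lipschitz and

$$\|\Phi(\omega,z)-\Phi(\omega',z')\|\le K\max\Big\{\|\omega-\omega'\|,\ \max_j\|z^j-z'^j\|\Big\}.$$

It is *smooth* if $\Phi$ and the $v^j$ are continuously differentiable whenever $f$ is quadratic.

Both Prox-CMO algorithms and PI-PGD are smooth designs with $p=1$. A design may have any order, and it may use complete knowledge of $f$, $C$ and $b$.

**Definition 2 (Rate and bias).** A design has *rate* $r>0$ and *bias* $\beta$ if, for every regular problem, there are an equilibrium $\bar\omega$ and an *overshoot* $c\ge1$ such that all solutions of (4) satisfy

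$$\|\omega(t)-\bar\omega\|\le c\,e^{-rt}\|\omega(0)-\bar\omega\|,\qquad t\ge0,\tag{5}$$

and

$$\|\bar x-x^\star\|\le\frac{\beta}{m_f}\|u^\star\|.\tag{6}$$

The design is *uniform* if one $c$ serves for all regular problems in all dimensions.

The field $F$ is $K$-Lipschitz, so $\|\omega(t)-\bar\omega\|\ge e^{-Kt}\|\omega(0)-\bar\omega\|$. Hence $r\le K$. The ratio $r/K$ is unchanged by a linear rescaling of time.

### 2.3 Test problems

All our lower bounds use

$$x=(x_1,x_2)\in\mathbb R^d\times\mathbb R^d,\qquad f(x)=\tfrac{m_f}2\|x\|^2,\qquad h(x)=x_2,\tag{7}$$

and vary only $g$ and $d$. Set $\theta\doteq\mu m_f$ and write $\alpha^\star=-m_fw^\star$. Stationarity gives $x^\star=(w_1^\star,0)$ and $\lambda^\star=m_fw_2^\star$. Thus (6) implies

$$\|\bar x-x^\star\|\le\sqrt2\,\beta\,\|w^\star\|.\tag{8}$$

The problem is regular if $g$ is a convex quadratic. It is also regular if $g$ is a linear function plus $\iota\{Q^\top x=\text{const}\}$ and the upper $d$ rows of $Q$ form a matrix of full column rank. In that case (1) is a strongly convex quadratic program with linearly independent equality constraints.

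**Remark 1.** The assumptions of [1] describe $g$ as nondifferentiable. This makes no difference to the bounds. One can append to (7) a coordinate $x_0$ and add $\iota\{x_0=0\}$ to $g$. The new components of $z^j$, $x^\star$ and $\alpha^\star$ vanish, so the closed loop keeps the form (4) with the same constants.

## 3 Lower bound for Lipschitz controllers

In this section $p=1$ and the design is uniform, with constants $K,r,c,\beta$. In the lemmas we assume $0<\beta\le1/50$.

We first show that one monotone map describes the equilibria for all $g$, and that a small bias forces this map to be ill conditioned. We then use the ill conditioning to construct a problem on which the loop approaches its own equilibrium slowly.

### 3.1 The equilibrium map

**Lemma 1.** Let $\Lambda_0\doteq2(2c)^{K/r}$. For every regular problem and every state $\omega$,

$$\|\omega-\bar\omega\|\le\Lambda_0\|F(\omega)\|/K.$$

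*Proof.* Start at $\omega$ and let $T=\ln(2c)/r$. By (5), $\|\omega(T)-\bar\omega\|\le\frac12\|\omega-\bar\omega\|$. By Grönwall's inequality, $\|\omega(T)-\omega\|\le e^{KT}\|F(\omega)\|/K$. The triangle inequality gives the claim. ∎

For $w\in\mathbb R^{2d}$, let $\Omega(w)$ be the equilibrium for $g(x)=-m_f\langle w,x\rangle$. The proximal operator of this $g$ is $v\mapsto v+\theta w$. Define

$$Z(w)\doteq v(\Omega(w))+\theta w.$$

By Lemma 1, $\Omega$ is $\theta\Lambda_0$-Lipschitz. Hence $Z$ is Lipschitz with constant $\Lambda\doteq\theta(1+\Lambda_0)$, which does not depend on $d$.

The field (4) depends on $g$ only through $z$, and equilibria are unique. Together with (2), this gives two facts about any regular test problem.

- **(E1)** If $-m_fw\in\partial g(Z(w))$, then $\bar\omega=\Omega(w)$ and $\bar z=Z(w)$.
- **(E2)** For $\bar w\doteq(\bar z-v(\bar\omega))/\theta$, we have $\bar\omega=\Omega(\bar w)$ and $\bar z=Z(\bar w)$.

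**Lemma 2.** The map $Z=(Z_1,Z_2)$ is monotone, and

$$\tfrac14\|Z_1(w)-w_1\|^2+|\langle Z_2(w),w_2\rangle|\le9\beta^2\|w\|^2.\tag{9}$$

*Proof.* Whenever $\langle z-z',w-w'\rangle<0$, there is a convex quadratic $g$ with $\nabla g(z)=-m_fw$ and $\nabla g(z')=-m_fw'$. Its Hessian is

$$m_f\frac{(w-w')(w-w')^\top}{|\langle z-z',w-w'\rangle|}.$$

If monotonicity failed at $w,w'$, then (E1) for this quadratic would give $Z(w)=\bar z=Z(w')$, a contradiction.

Now fix $w$ and put $z=Z(w)$. Let $\varrho^2$ be the left side of (9), and assume $\varrho>0$. Choose $w_2^\star\in\{0,2w_2\}$ so that $\langle z_2,w_2-w_2^\star\rangle=-|\langle z_2,w_2\rangle|$. Let $w_1^\star$ be any point of the open ball with center $(z_1+w_1)/2$ and radius $\varrho$. For $x^\star=(w_1^\star,0)$,

$$\langle z-x^\star,w-w^\star\rangle=\big\|w_1^\star-\tfrac12(z_1+w_1)\big\|^2-\varrho^2<0.$$

Hence some convex quadratic $g$ has $\nabla g(z)=-m_fw$ and $\nabla g(x^\star)=-m_fw^\star$. The resulting problem has minimizer $x^\star$. By (E1), its equilibrium is $\Omega(w)$, whichever $w_1^\star$ was chosen.

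We have $\|w^\star\|\le2\|w\|+2\varrho$. By (8), the whole ball lies within distance $2\sqrt2\beta(\|w\|+\varrho)$ of one point. Thus $\varrho\le2\sqrt2\beta(\|w\|+\varrho)$. Since $\beta\le1/50$, this gives $\varrho\le3\beta\|w\|$. ∎

**Lemma 3.** For every integer $D\ge1$ and every $\eta>0$, there exist

- a dimension $d$ and a point $w^\circ$ at which $Z$ is differentiable, with Jacobian $A$;
- numbers $0<\tau_1\le\Lambda$ and $0\le\tau_2\le25\beta^2\tau_1$;
- $D$-dimensional subspaces $\mathcal V\subset\mathbb R^d\times\{0\}$ and $\mathcal V'\subset\{0\}\times\mathbb R^d$,

such that $A_0\doteq\mathrm{diag}(\tau_1I,\tau_2I)$ satisfies

$$|\langle\chi,(A-A_0)\chi'\rangle|\le\eta\|\chi\|\|\chi'\|\qquad\text{for all }\chi,\chi'\in\mathcal V+\mathcal V'.\tag{10}$$

*Proof.* Fix any $d$. At points of differentiability put $\tau_i=\mathrm{tr}(\partial Z_i/\partial w_i)/d$. Since $Z$ is monotone and $\Lambda$-Lipschitz, $0\le\tau_i\le\Lambda$.

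By the divergence theorem, the mean of $\tau_i$ over the unit ball is twice the mean of $\langle Z_i(w),w_i\rangle$ over the unit sphere. By (9), the mean of $\tau_2$ is at most $18\beta^2$, and the mean of $\tau_1$ is at least $1-12\beta\ge19/25$. Thus $25\beta^2\tau_1-\tau_2$ has positive mean. Let $w^\circ$ be a point where it is positive.

Let $U=\mathrm{diag}(U_1,U_2)$, where $U_1,U_2\in\mathbb R^{d\times D}$ have independent $\mathcal N(0,1/d)$ entries. The diagonal blocks of $A-A_0$ have zero trace. Therefore every entry of $U^\top U-I$ and of $U^\top(A-A_0)U$ has mean zero and variance at most $(2+8\Lambda^2)/d$.

Since $\Lambda$ does not depend on $d$, for large $d$ Chebyshev's inequality gives a realization with $U^\top U\succeq I/2$ and $\|U^\top(A-A_0)U\|\le\eta/2$. The ranges of its two block columns satisfy (10). ∎

### 3.2 The bias–rate bound

The proof uses a tridiagonal chain as in [9] and a resisting oracle as in [13]. To apply them in continuous time, we simulate the flow by a few parallel rounds of Picard iteration, a device also used in sampling [14].

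**Theorem 1.** *Every uniform design with one evaluation, gain $K$, rate $r$ and bias $\beta$ satisfies*

$$\beta\ge\frac{r}{50K}.$$

*Proof.* Since $r\le K$, and since (6) stays true when $\beta$ increases, it suffices to treat $0<\beta\le1/50$.

Fix an integer $N\ge2$ and put $T=(N-1)/(4K)$. Choose an integer $S\ge N$ with

$$e^{KT}-(1+KT/S)^S\le(e/4)^{N-1}.$$

Let $\Lambda_1=(1+\Lambda_0)/\theta$. Apply Lemma 3 with $D=(N+1)(S+2)$ and $\eta=1/(4\Lambda_1N^2e^N)$. Write $\omega^\circ=\Omega(w^\circ)$, $v^\circ=v(\omega^\circ)$ and $z^\circ=Z(w^\circ)$. Choose $\delta>0$ so small that

$$\|Z(w)-z^\circ-A(w-w^\circ)\|\le\eta\|w-w^\circ\|\quad\text{whenever }\|w-w^\circ\|\le\Lambda_1\delta.\tag{11}$$

*Step 1: the problem.* Take orthonormal vectors $s_1,\dots,s_{N+1}\in\mathcal V$ and $s_1',\dots,s_{N+1}'\in\mathcal V'$, to be specified in Step 4. The vectors

$$q_j=\tfrac12(s_j+s_j'+s_{j+1}-s_{j+1}'),\qquad j=1,\dots,N,$$

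are orthonormal. Put $Q=[q_1\cdots q_N]$ and

$$g(x)=-m_f\langle w^\circ,x\rangle+\iota\{Q^\top(x-z^\circ-\delta q_1)=0\}.$$

The vectors $s_j+s_{j+1}$ are linearly independent, so the problem is regular. Its proximal operator is

$$\mathrm{prox}_{\mu g}(v)=v+\theta w^\circ+\delta q_1-QQ^\top(v-v^\circ).\tag{12}$$

Hence $\|F(\omega^\circ)\|\le K\delta$, and Lemma 1 gives $\|\bar\omega-\omega^\circ\|\le\Lambda_0\delta$.

*Step 2: the equilibrium has a component along $q_N$.* By (E2) and (12), $\bar w=w^\circ+Q\chi$, where

$$\theta\chi=Q^\top\big(\delta q_1-v(\bar\omega)+v^\circ\big),\qquad\|\chi\|\le\Lambda_1\delta.$$

The point $\bar z=Z(\bar w)$ lies in the domain of $g$, so $Q^\top(Z(\bar w)-z^\circ)=\delta Q^\top q_1$. With $J\doteq Q^\top A_0Q$, estimates (10) and (11) give

$$\|J\chi-\delta Q^\top q_1\|\le2\eta\Lambda_1\delta.\tag{13}$$

The matrix $J$ is tridiagonal, with diagonal entries $(\tau_1+\tau_2)/2$ and off-diagonal entries $(\tau_1-\tau_2)/4$. Define $\vartheta\ge0$ by $\cosh\vartheta=(\tau_1+\tau_2)/(\tau_1-\tau_2)$. Then $\tanh(\vartheta/2)=\sqrt{\tau_2/\tau_1}\le5\beta$, so $\vartheta\le11\beta$.

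Let $\phi_j=(-1)^{j-1}\sinh(j\vartheta)/\sinh\vartheta$, read as a limit if $\vartheta=0$. These numbers satisfy

$$\phi_0=0,\qquad\phi_1=1,\qquad\phi_{j-1}+2\phi_j\cosh\vartheta+\phi_{j+1}=0,\qquad|\phi_j|\le je^{(j-1)\vartheta}.$$

For $\phi=(\phi_1,\dots,\phi_N)$ we get $\|\phi\|\le N^2e^N$ and $\phi^\top J\chi=-\frac14(\tau_1-\tau_2)\phi_{N+1}\chi_N$. By (13) and the choice of $\eta$, $|\phi^\top J\chi|\ge\delta/2$. Therefore

$$|\langle q_N,v(\bar\omega)-v^\circ\rangle|=\theta|\chi_N|\ge\frac{2\theta\delta\,e^{-11\beta N}}{\Lambda(N+1)}.\tag{14}$$

*Step 3: simulating the trajectory.* Let $\omega(0)=\omega^\circ$. For $0\le i\le S$ and $l\ge0$, define

$$\omega_i^0=\omega^\circ,\qquad\omega_i^{l+1}=\omega^\circ+\frac TS\sum_{j=0}^{i-1}F(\omega_j^l).$$

Induction on $l\ge1$ gives

$$\|\omega_i^l-\omega_i^{l-1}\|\le\delta\binom il\Big(\frac{KT}S\Big)^l\le\delta\frac{(KT)^l}{l!}.$$

In particular $\omega_i^{S+1}=\omega_i^S$, so $(\omega_i^S)_i$ is the Euler sequence with step $T/S$.

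Since $\|\dot\omega(t)\|\le K\delta e^{Kt}$, the local Euler error at time $t$ is at most $\delta e^{Kt}(e^{KT/S}-1-KT/S)$. Each step amplifies earlier errors by at most $1+KT/S$. Summing gives

$$\|\omega(T)-\omega_S^S\|\le\delta\big(e^{KT}-(1+KT/S)^S\big).$$

Moreover, $\sum_{l\ge N-1}(KT)^l/l!\le4^{1-N}e^{4KT}=(e/4)^{N-1}$. Hence

$$\|\omega(T)-\omega_S^{N-2}\|\le2\delta(e/4)^{N-1}.\tag{15}$$

*Step 4: hiding $q_N$.* Choose the pair $(s_1,s_1')$ arbitrarily. For $l=0,\dots,N-1$, choose $(s_{l+2},s_{l+2}')$ orthogonal to the earlier pairs and to all vectors

$$v(\omega_i^{l'})-v^\circ,\qquad 0\le l'\le l,\quad0\le i\le S.$$

This imposes fewer than $D$ linear conditions in each subspace.

The rule is not circular. The points $\omega_i^0$ are fixed in advance. Under the rule, $v(\omega_i^l)-v^\circ$ is orthogonal to $q_j$ for all $j\ge l+2$. By (12) and induction, the points $\omega_i^{l+1}$ are then determined by the first $l+2$ pairs.

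In particular, $\langle q_N,v(\omega_S^{N-2})-v^\circ\rangle=0$.

*Step 5: comparison.* By Step 4, the left side of (14) is at most $\|\bar\omega-\omega_S^{N-2}\|$. Using (5) and (15), and dividing by $\delta$, we obtain

$$\frac{2\theta\,e^{-11\beta N}}{\Lambda(N+1)}\le c\Lambda_0\,e^{-r(N-1)/(4K)}+2(e/4)^{N-1}.$$

The constants $\theta,\Lambda,\Lambda_0,c$ do not depend on $N$, and $\ln(4/e)>1/4\ge r/(4K)$. Letting $N\to\infty$ gives $11\beta\ge r/(4K)$, which implies the claim. ∎

## 4 Lower bound for smooth controllers

For smooth designs we can drop uniformity, work in a fixed dimension and allow several evaluations. As in [6], we linearize at an equilibrium. We then use two results from complex analysis.

- **Vesentini's theorem** [15, Theorem 6.4.2]. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Applied to $e^{G(\varphi)}$, it shows that the largest real part of an eigenvalue of a holomorphic $G(\varphi)$ is subharmonic.
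- **The rational Bernstein inequality** [16], in the case of symmetric poles. Let $\rho$ be a rational function that is finite and real on the unit circle. Let $\zeta_j$ be its poles in the unit disc, with multiplicity. Then

$$|\rho'(1)|\le\max_{|\zeta|=1}|\rho(\zeta)|\ \sum_j\frac{1-|\zeta_j|^2}{|1-\zeta_j|^2}.\tag{16}$$

**Theorem 2.** *Every smooth design with $p$ evaluations, gain $K$, rate $r$ and bias $\beta$ satisfies*

$$\beta\ge\frac r{20(2p+1)K}\ge\frac r{60pK}.$$

*It suffices that (5) and (6) hold for the regular test problems of dimension $n=2p+2$, with $c$ depending on the problem.*

*Proof.* Take $d=p+1$ in (7), and let $\omega^\circ$ be the equilibrium for $g=0$. Choose unit vectors $s\in\mathbb R^d\times\{0\}$ and $s'\in\{0\}\times\mathbb R^d$ orthogonal to all $v^j(\omega^\circ)$. Put

$$q=s\sin\varphi+s'\cos\varphi,\qquad g(x)=\iota\{q^\top x=\delta\}.$$

Then $\mathrm{prox}_{\mu g}(v)=(I-qq^\top)v+\delta q$. For real $\varphi$ with $\sin\varphi\ne0$, the problem is regular, with

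$$x^\star=\frac{\delta s}{\sin\varphi},\qquad w^\star=\frac{\delta q}{\sin^2\varphi}.\tag{17}$$

For $\delta=0$, the point $\omega^\circ$ is an equilibrium for every $\varphi$. Let $B_j=\partial\Phi/\partial z^j$ and $V_j=\partial v^j/\partial\omega$ at this equilibrium. The Jacobian of the closed loop there is

$$G(\varphi)=\frac{\partial\Phi}{\partial\omega}+\sum_jB_j(I-qq^\top)V_j.$$

Differentiating (5) in the initial state gives $\|e^{tG(\varphi)}\|\le ce^{-rt}$ when $\sin\varphi\ne0$. By continuity, the eigenvalues of $G(\varphi)$ have real part at most $-r$ for all real $\varphi$.

*Step 1: $G$ is invertible in a complex strip.* Complexify each real norm by $\|\chi\|_{\mathbb C}=\max_{t\in\mathbb R}\|\mathrm{Re}(e^{it}\chi)\|$. Real operators keep their norms. On Euclidean space, $\|\chi\|_{\mathbb C}\le\|\chi\|_2\le\sqrt2\|\chi\|_{\mathbb C}$.

For complex $\varphi$ we have $\|I-qq^\top\|_2=\cosh(2\,\mathrm{Im}\,\varphi)$. Definition 1 therefore gives

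$$\|G(\varphi)\|_{\mathbb C}\le\sqrt2\,K\cosh1\le2.2K\qquad\text{for }|\mathrm{Im}\,\varphi|\le\tfrac12.$$

The largest real part of an eigenvalue of $G(\varphi)$ is subharmonic and $2\pi$-periodic. Apply the maximum principle on each of the strips $0\le\pm\mathrm{Im}\,\varphi\le\frac12$. Since $r\le K$, this real part is at most $-r+7K|\mathrm{Im}\,\varphi|$ there. Hence $G(\varphi)$ is invertible for $|\mathrm{Im}\,\varphi|<\eta\doteq r/(7K)$.

*Step 2: the bias bounds an analytic function.* Let $\ell^\top\omega=\langle s,x\rangle$. By the implicit function theorem and uniqueness of equilibria, the derivative of $\langle s,\bar x\rangle$ in $\delta$ at $\delta=0$ is

$$R(\varphi)=-\ell^\top G(\varphi)^{-1}\sum_jB_jq.$$

By (8) and (17), $\bar x=0$ at $\delta=0$, and $|R(\varphi)-1/\sin\varphi|\le\sqrt2\beta/\sin^2\varphi$. Define

$$\rho(e^{i\varphi})\doteq\sin\varphi-R(\varphi)\sin^2\varphi.$$

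Then $|\rho|\le\sqrt2\beta$ on the unit circle. Since $R$ is analytic at $0$, we have $|\rho'(1)|=1$.

*Step 3: counting poles.* Write $G=G_0-UW$. Here $G_0$ is the invertible Jacobian for $g=0$, the matrix $U$ has the $p$ columns $B_jq$, and $W$ has the $p$ rows $q^\top V_j$. Then

$$G^{-1}U=G_0^{-1}U\,(I_p-WG_0^{-1}U)^{-1}.$$

By Cramer's rule, $R$ is a trigonometric polynomial of degree at most $2p-1$ divided by one of degree at most $2p$. Thus $\rho$ is rational of degree at most $4p+2$.

Since $\rho$ is real on the circle, its poles are symmetric under reflection in it. At most $2p+1$ lie in the disc, and by Step 1 they have modulus at most $e^{-\eta}$. Now (16) and $\eta\le1/7$ give

$$1\le\sqrt2\,\beta\,(2p+1)\coth(\eta/2)\le20\beta(2p+1)K/r.\qquad∎$$

## 5 A controller that attains the bounds

In this section Assumptions 1–3 hold and $\mu\le1/L_f$. Regularity is not needed.

Choose $0<a<m_f$ and $k\ge1/\mu$, and put $\sigma=\mu m_fk$. Then $a<m_f\le\sigma\le k$. The controller has states $\tilde x\in\mathbb R^n$ and $\xi_1,\xi_2\in\mathbb R^{n+m}$, and a reference input $\hat u\in\mathbb R^{n+m}$. With $z=x-y_1$ and $\tilde y\doteq(\tilde x-z,\,h(\tilde x))$, it reads

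$$\begin{aligned}\dot{\tilde x}&=\sigma(x-\tilde x)+\mu k\,\dot x,\\ \dot\xi_1&=-a\xi_1+(k-a)\tilde y,\\ \dot\xi_2&=-a(\xi_2-\mu\hat u)+(\sigma-a)(\tilde y+\xi_1),\\ \mu\,(\alpha,\lambda)&=(\tilde x-x,\ h(\tilde x))+\xi_1+\xi_2.\end{aligned}\tag{18}$$

Here $\dot x$ stands for the right side of (3), so there is no algebraic loop. We use the norm

$$\|\omega\|=\max\{\|x\|,\ \|\tilde x\|+\|\xi_1\|+\|\xi_2\|\}.$$

Let $\gamma\doteq\nabla M_{\mu g}(x+\mu\alpha)\in\partial g(z)$, $u\doteq(\gamma,\lambda)$ and $H^\top\doteq[\,I\ \ C^\top]$. Then

$$\dot x=-\nabla f(x)-H^\top u,\qquad\mu u=\tilde y+\xi_1+\xi_2.\tag{19}$$

The transfer function from $\tilde y$ to $\mu u$ is $(s+k)(s+\sigma)/(s+a)^2$, the product of two leaky PI stages. A leak regularizes the dual problem [17], and combining this with acceleration is familiar in discrete time [18]. Here the acceleration must be realized through the plant (3).

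### 5.1 Convergence of a single loop

Define the dual objective and a regularization parameter by

$$\mathcal D(u)\doteq f^*(-H^\top u)+g^*(\gamma)-b^\top\lambda,\qquad\varepsilon\doteq\frac{a^2}{m_fk^2}.$$

**Lemma 4.** For constant $\hat u$, the loop (3), (18) has an equilibrium with $\bar u=\mathrm{prox}_{\mathcal D/\varepsilon}(\hat u)$ and $\bar x=\nabla f^*(-H^\top\bar u)$.

*Proof.* Define $\bar u,\bar x$ by these formulas, and put $\tilde x=\bar x$ and $\tilde y=\varepsilon(\bar u-\hat u)$. The inclusion $-\tilde y\in\partial\mathcal D(\bar u)$ says that $\tilde y=(\bar x-\bar z,h(\bar x))$ for some $\bar z$ with $\bar\gamma\in\partial g(\bar z)$. Set

$$\xi_1=\Big(\frac ka-1\Big)\tilde y,\qquad\xi_2=\mu\hat u+\Big(\frac\sigma a-1\Big)\frac ka\,\tilde y.$$

Since $\varepsilon\sigma k/a^2=\mu$, we have $\tilde y+\xi_1+\xi_2=\mu\bar u$. The last line of (18) then gives $\lambda=\bar\lambda$ and $\bar x+\mu\alpha=\bar z+\mu\bar\gamma$. By (2), the proximal output is $\bar z$, and all derivatives vanish. ∎

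For $\tau\in[a,\sigma]$, let $\mathcal F_\tau$ be the filter $(s+\tau)/(s+\sigma)$ started at rest:

$$(\mathcal F_\tau z)(t)=z(t)-(\sigma-\tau)\int_0^te^{-\sigma(t-t')}z(t')\,dt'.$$

The next lemma is an exponentially weighted inequality of Zames–Falb type [19, 20]. We prove the form we need.

**Lemma 5.** Let $\psi$ be closed and convex, with $\psi\ge\psi(0)=0$. Let $z,\gamma$ be continuous signals with $\gamma(t)\in\partial\psi(z(t))$. Then, for all $\tau\in[a,\sigma]$ and $T\ge0$,

$$\int_0^Te^{at}\langle\mathcal F_\tau z,\mathcal F_a\gamma\rangle\,dt\ge0.$$

*Proof.* The integral is affine in $\tau$, so it suffices to treat $\tau=\sigma$ and $\tau=a$.

Put $\ell=\sigma-a$ and $[z]\doteq z-\mathcal F_az$. The operator $[\cdot]$ has a nonnegative kernel of mass at most $\ell/\sigma$, and $\frac d{dt}[z]+a[z]=\ell\mathcal F_az$. The signals $\psi(z)$ and $\psi^*(\gamma)$ are nonnegative and sum to $\langle z,\gamma\rangle$. Let $P_1=[\psi(z)]$ and $P_2=[\psi^*(\gamma)]$. Integrating the Fenchel–Young inequality against the kernel gives

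$$\langle z,[\gamma]\rangle\le\psi(z)+P_2,\qquad\langle[z],[\gamma]\rangle\le\frac\ell\sigma(P_1+P_2).$$

The first inequality yields

$$\dot P_2+aP_2=\ell(\psi^*(\gamma)-P_2)\le\ell\langle z,\mathcal F_a\gamma\rangle.$$

The second shows that $\Gamma\doteq P_1+P_2-\langle[z],[\gamma]\rangle$ is nonnegative and satisfies

$$\dot\Gamma+a\Gamma=\ell\langle\mathcal F_az,\mathcal F_a\gamma\rangle-\ell(P_1+P_2)+\sigma\langle[z],[\gamma]\rangle\le\ell\langle\mathcal F_az,\mathcal F_a\gamma\rangle.$$

Multiply both differential inequalities by $e^{at}$ and integrate, using $P_2(0)=\Gamma(0)=0$. ∎

**Lemma 6.** Let $\hat u(t)=\hat u_\infty+\Delta(t)$ with $\Delta$ continuous, and let $\bar\omega$ be the equilibrium of Lemma 4 for $\hat u_\infty$. There is a constant $c_1$, depending only on $a,k,\mu,m_f,L_f$, such that for all $T\ge0$,

$$\max_{0\le t\le T}e^{at/2}\|\omega(t)-\bar\omega\|\le c_1\Big(\|\omega(0)-\bar\omega\|+\int_0^Te^{at/2}\|\Delta(t)\|\,dt\Big).$$

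*Proof.* Denote the left side by $\Theta$ and the bracket by $\mathcal I$. Implied constants depend only on the five listed parameters.

Put $\pi=\nabla f(x)-m_fx$. From now on, every signal denotes its deviation from equilibrium. Lemma 5 applies to $(x,\pi)$ and to $(z,\gamma)$, using the functions $f-\frac{m_f}2\|\cdot\|^2$ and $g$, recentered and with their supporting affine functions subtracted.

The signals $z,u,\tilde y,\pi$ are Lipschitz functions of the state. Since $\sigma>a/2$, these signals, the state, and their images under $\mathcal F_\tau$ are all $O(\Theta e^{-at/2})$ on $[0,T]$.

Let $\nu=\tilde y+\xi_1=\mu u-\xi_2$. From (18) and (19),

$$\begin{aligned}\dot{\tilde x}+\sigma\tilde x&=\mu k(\dot x+m_fx)=-\mu k(\pi+H^\top u),\\ \dot\xi_2+\sigma\xi_2&=(\sigma-a)\mu u+a\mu\Delta.\end{aligned}\tag{20}$$

Variation of constants gives

$$\tilde x\simeq\mu k\,\mathcal F_{m_f}x,\qquad\dot{\tilde x}+a\tilde x\simeq-\mu k\,\mathcal F_a(\pi+H^\top u),\qquad\nu\simeq\mu\mathcal F_au.\tag{21}$$

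In each relation, the difference $\rho$ of the two sides satisfies $\|\rho(0)\|=O(\|\omega(0)\|)$ and $\|\dot\rho+\sigma\rho\|\le a\mu\|\Delta\|$. Hence $\int_0^Te^{at/2}\|\rho\|\,dt=O(\mathcal I)$.

Consider

$$V=\frac{\|\tilde x\|^2}{2\mu k}+\frac{\|\xi_1\|^2}{2\mu(k-a)}.$$

Differentiating, and then using (21) and $H\tilde x-\tilde y=(z,0)$, we obtain

$$\begin{aligned}\dot V+2aV+\frac{\|\tilde y\|^2}\mu&=\frac{\langle\tilde x,\dot{\tilde x}+a\tilde x\rangle}{\mu k}+\frac{\langle\tilde y,\nu\rangle}\mu\\ &=-\mu k\langle\mathcal F_{m_f}x,\mathcal F_a\pi\rangle-\langle z,\mathcal F_a\gamma\rangle+\mathcal R,\end{aligned}$$

where $\int_0^Te^{at}|\mathcal R|\,dt=O(\mathcal I\Theta)$. Also $V(0)=O(\mathcal I\Theta)$. Multiply by $e^{at}$, integrate, and apply Lemma 5 with $\tau=m_f$ and $\tau=\sigma$. For all $t\le T$,

$$e^{at}V(t)+\int_0^te^{at'}\Big(aV+\frac{\|\tilde y\|^2}\mu\Big)dt'=O(\mathcal I\Theta).$$

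Thus $e^{at/2}(\|\tilde x\|+\|\xi_1\|)=O(\sqrt{\mathcal I\Theta})$ and $\int_0^Te^{at}\|\nu\|^2dt=O(\mathcal I\Theta)$.

The remaining states satisfy

$$\begin{aligned}\dot\xi_2&=-a\xi_2+(\sigma-a)\nu+a\mu\Delta,\\ \tfrac d{dt}(\mu kx-\tilde x)&=-m_f(\mu kx-\tilde x)+(\sigma-m_f)\tilde x.\end{aligned}$$

Both decay rates exceed $a/2$. Variation of constants and the Cauchy–Schwarz inequality now give $\Theta=O(\mathcal I+\sqrt{\mathcal I\Theta})$. Hence $\Theta=O(\mathcal I)$. ∎

### 5.2 The matching upper bound

To use $p$ evaluations, we connect $p$ copies of the loop (3), (18) in series. The last copy contains the plant, and the others run inside the controller. Their references follow Güler's accelerated proximal point method [21]:

$$\hat u^1=u^0=0,\qquad\hat u^{j+1}=u^j+\frac{t_j-1}{t_{j+1}}(u^j-u^{j-1}),\tag{22}$$

where $t_1=1$ and $t_{j+1}=\frac12\big(1+\sqrt{1+4t_j^2}\big)$. For $p=1$ this is (18) with $\hat u=0$. The norm of the full state is the largest of the norms of the copies.

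**Theorem 3.** *Let $\mu\le1/L_f$, $0<r<m_f/2$, $K\ge17/\mu$ and $p\ge1$. Choose $k=K/17$ and $2r<a<\min\{m_f,35r/17\}$. Then (3), (18), (22) is a smooth uniform design with $p$ evaluations, gain $K$, rate $r$ and bias*

$$\beta=\frac{2a}{(p+1)k}\le\frac{70\,r}{(p+1)K}.$$

*The bounds (5) and (6) hold for every problem satisfying Assumptions 1–3.*

*Proof.* For quadratic $f$, the maps $\Phi$ and $v^j$ are affine. Hence the design is smooth.

*Gain.* In each copy, $v=x+\mu\alpha$ equals $\tilde x$ plus the first block of $\xi_1+\xi_2$. It is therefore 1-Lipschitz.

Consider increments of the state and of all $z^j$ of norm at most $1$. Since $\|H\|\le\sqrt2$, the increments in each copy satisfy

$$\|\mu u\|\le\|\tilde y\|+\|\xi_1\|+\|\xi_2\|\le\tfrac52,\qquad\|\mu\hat u\|\le\tfrac{15}2,\qquad\|\mu H^\top u\|\le3.$$

The map $x\mapsto\nabla f(x)-m_fx$ is $(L_f-m_f)$-Lipschitz. By (18)–(20), the increments of $\dot x,\dot{\tilde x},\dot\xi_1,\dot\xi_2$ are at most $4k$, $4k$, $\frac52k$ and $10k$, respectively. So the gain is at most $17k=K$.

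*Rate.* Applying Lemma 4 to each copy in turn gives an equilibrium $\bar\omega$. The reference of copy $j$ is a Lipschitz function of the states of the earlier copies. Lemma 6 and induction on $j$ give

$$\|\omega(t)-\bar\omega\|\le c_2(1+t)^{p-1}e^{-at/2}\|\omega(0)-\bar\omega\|,$$

where $c_2$ depends only on $a,k,\mu,m_f,L_f,p$. Since $r<a/2$, (5) holds with a uniform $c$.

*Bias.* Let $x(u)=\nabla f^*(-H^\top u)$. Strong convexity and the Fenchel–Young inequality give

$$-\mathcal D(u)\le f(x^\star)+g(x^\star)-\frac{m_f}2\|x(u)-x^\star\|^2.$$

Stationarity gives $-\mathcal D(u^\star)=f(x^\star)+g(x^\star)$. In particular, $u^\star$ minimizes $\mathcal D$.

At equilibrium, $\bar u^j=\mathrm{prox}_{\mathcal D/\varepsilon}(\hat u^j)$ with the extrapolation (22). For any proper closed convex $\mathcal D$ with a minimizer $u^\star$, these iterates satisfy

$$\mathcal D(\bar u^p)-\mathcal D(u^\star)\le\frac{2\varepsilon\|u^\star\|^2}{(p+1)^2};$$

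see [22, Theorem 10.34], with smooth part zero and step $1/\varepsilon$. Since $\bar x=x(\bar u^p)$,

$$\|\bar x-x^\star\|\le\frac{2\sqrt{\varepsilon/m_f}}{p+1}\|u^\star\|=\frac{2a}{(p+1)k}\cdot\frac{\|u^\star\|}{m_f}.\qquad∎$$

### 5.3 Comparison with Prox-CMO

Both algorithms of [1] use $\dot\lambda=k_pC\dot x+k_ih(x)$ with $k_i>0$. The static one sets $\alpha=-\nabla f(x)$. The dynamic one sets

$$\dot\alpha=k_1(\nabla f(x)+C^\top\lambda)+k_2\alpha+k_3\nabla M_{\mu g}(x+\mu\alpha).$$

The gains in its stability theorems satisfy $k_1,k_3>0$ and $k_2<-k_3$. For such gains, $\kappa\doteq(k_2+k_3-k_1)/k_2$ is positive.

**Proposition 1.** *Let $\mu\le1/L_f$. Consider (7) with $d=1$ and $g(x)=\iota\{\sqrt\theta\,x_1+x_2=\theta\}$, whose minimizer is $x^\star=(\sqrt\theta,0)$. The equilibria of static Prox-CMO, and of dynamic Prox-CMO with the above gains, are respectively*

$$\bar x=\frac{x^\star}2\qquad\text{and}\qquad\bar x=\frac{x^\star}{1+\kappa(1+\theta)}.$$

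*If static Prox-CMO has gain $K$, rate $r$ and bias $\beta$, for any choice of norms, then*

$$\beta\ge\tfrac14\sqrt{\mu m_f}\ge\tfrac14\sqrt{r/K}.$$

*Proof.* Here $w^\star=(\sqrt\theta,1)$ and $\|u^\star\|=m_f\sqrt{2+\theta}\le2m_f$.

At an equilibrium, $\gamma\in\partial g(z)$ is normal to the line, so $\gamma=-m_f\tau w^\star$ for a scalar $\tau$. The conditions $\dot x=0$ and $h(x)=0$ give $x=\tau x^\star$ and $\lambda=m_f\tau$. The remaining condition is that $z=x+\mu(\alpha-\gamma)$ lies on the line, that is, $\langle w^\star,z\rangle=\theta$.

For the static law, $\alpha-\gamma=C^\top\lambda$, and the condition reads $2\tau=1$. For the dynamic law, $\dot\alpha=0$ gives $\alpha-\gamma=-\kappa\gamma$, and it reads $\tau(1+\kappa(1+\theta))=1$.

In the static case, (6) gives $\sqrt\theta/2\le2\beta$. That law has $\dot x_1=(z_1-x_1)/\mu$, so $\partial\Phi/\partial\omega$ has the eigenvalue $-1/\mu$. Hence $K\ge1/\mu$ in every norm. For $g=0$ the plant gives $\dot x_1=-m_fx_1$, so $r\le m_f$. Therefore $\theta\ge r/K$. ∎

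**Remark 2.** Take (18) with $\hat u=0$, $k=1/\mu$ and $a=m_f/2$. By Lemma 6 and the proof of Theorem 3, it has rate $m_f/4$, gain $17/\mu$ and bias $\mu m_f/2$. On the same plant, with one proximal evaluation, the bias thus drops from at least $\frac14\sqrt{\mu m_f}$ to $\frac12\mu m_f$.

## 6 Conclusions

An exponential rate that is independent of the nonsmooth term has a cost in accuracy. For $\mu\le1/L_f$, $r<m_f/2$ and $K\ge17/\mu$, the least bias of a smooth design with $p$ evaluations is $\Theta(r/(pK))$. The least bias of a uniform Lipschitz design with one evaluation is $\Theta(r/K)$. Within these classes, higher order, larger overshoot and full knowledge of $f$ and the constraints improve at most the constant.

The lower bounds assume a time-invariant loop with a single globally attracting equilibrium on each regular problem. They do not cover time-varying or switched controllers, nor nonsmooth designs that are not uniform or use several evaluations. We have not optimized the absolute constants or the overshoot of (18).

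## References

[1] V. Cerone, S. M. Fosson, S. Pirrera, A. Re, and D. Regruto, "Feedback control of Lagrange multipliers for nonsmooth constrained optimization," arXiv:2604.06511, 2026.

[2] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[3] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "The proximal augmented Lagrangian method for nonsmooth composite optimization," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] V. Centorrino, F. Rossi, F. Bullo, and G. Russo, "Proximal gradient dynamics and feedback control for equality-constrained composite optimization," arXiv:2503.15093.

[5] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," arXiv:2408.15969.

[6] M. Muehlebach and M. I. Jordan, "Continuous-time lower bounds for gradient-based algorithms," arXiv:2002.03546, 2020.

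[7] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, vol. 155, 2023.

[8] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, vol. 185, 2021.

[11] K. Liu et al., "Equilibrium bias and convergence in augmented primal–dual dynamics with sampled constraints," arXiv:2609.13925, 2026.

[12] M. Wang, "Faster to the wrong answer: The price of local updates in federated optimization," arXiv:2611.24057, 2026.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

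[14] N. Anari, S. Chewi, and T.-D. Vuong, "Fast parallel sampling under isoperimetry," in *Proc. COLT*, 2024.

[15] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[16] P. Borwein and T. Erdélyi, "Sharp extensions of Bernstein's inequality to rational spaces," *Mathematika*, vol. 43, 1996.

[17] J. Koshal, A. Nedić, and U. V. Shanbhag, "Multiuser optimization: Distributed algorithms and error analysis," *SIAM J. Optim.*, vol. 21, 2011.

[18] O. Devolder, F. Glineur, and Y. Nesterov, "Double smoothing technique for large-scale linearly constrained convex optimization," *SIAM J. Optim.*, vol. 22, 2012.

[19] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[20] R. A. Freeman, "Noncausal Zames–Falb multipliers for tighter estimates of exponential convergence rates," in *Proc. American Control Conference*, 2018.

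[21] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optim.*, vol. 2, 1992.

[22] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.
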